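# ALMOST EVERYWHERE CONSISTENCY AND DIVERGENCE OF PRODUCT KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [2] considered, for a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^p$, the estimate

$$f_n(x)=\frac1{nv_n}\sum_{j=1}^n\prod_{i=1}^pK_0\Big(\frac{x_i-X_{ji}}{h_i(n)}\Big),\qquad v_n=h_1(n)\cdots h_p(n),\tag{1.1}$$

where the nonrandom bandwidths satisfy

$$h_i(n)\to0\quad(i=1,\dots,p),\qquad nv_n\to\infty .\tag{1.2}$$

His limit theorems concern continuity points of $f$. A density need not have any, and we ask when (1.1) is consistent at almost every point.

Call $K_0$ a *unimodal kernel* if it is a bounded even probability density, nonincreasing on $[0,\infty)$. The condition $tK_0(t)\to0$ of [2] then holds automatically. For $p=1$ every unimodal kernel gives consistency almost everywhere for every $f$. With a common bandwidth, bounded radially decreasing kernels do the same in any dimension [5]. We show that product kernels fail to have this property as soon as $p\ge2$, and we determine the integrability conditions which restore it.

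The bandwidths are called *ordered* if any two of the vectors $h(n)=(h_1(n),\dots,h_p(n))$ are comparable coordinatewise. This holds if the $h_i$ are equal, or if each is nonincreasing in $n$. Without some such restriction even the uniform kernel fails; see [10], and [9] for recent results. We use the following terms.

- The pair $(K_0,f)$ is *consistent* if, for all ordered bandwidths satisfying (1.2), $E[f_n(x)-f(x)]^2\to0$ for almost every $x$.
- The pair is *divergent* if, for every common bandwidth $h_1=\dots=h_p=h(n)$ satisfying (1.2) and $\inf_n h(n+1)/h(n)>0$, and for almost every $x$, $f_n(x)\to\infty$ in probability along a subsequence depending on $x$.

The second definition covers the usual choice $h(n)=n^{-1/(p+4)}$. Put

$$\Lambda(t)=\log\log(e^e+t),$$

and let $X$ and $T$ be independent, with densities $f$ and $K_0$. We prove that a pair with unimodal $K_0$ is consistent whenever

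$$E\min\{\Lambda(f(X)),\Lambda(|T|)\}<\infty .\tag{1.3}$$

Our main results are three converses. For $p\ge2$ and unimodal kernels they give the following criteria.

(a) Let $\alpha,\beta\ge0$. All pairs with $E\Lambda(f(X))^\alpha<\infty$ and $E\Lambda(|T|)^\beta<\infty$ are consistent if and only if $\alpha+\beta\ge1$ (Theorem 5.1).

(b) Among conditions $\int f\psi(f)<\infty$ with $\psi$ nondecreasing, the weakest which gives consistency for all kernels is $\int f\Lambda(f)<\infty$ (Theorem 5.2).

(c) All mixtures of centered normal densities with given weights $a_k$, and arbitrary variances at least one, give consistency for every $f$ if and only if $\sum a_k\log(1/a_k)<\infty$ (Theorem 5.3).

Whenever one of these conditions fails, the class contains a divergent pair. The criteria concern classes and do not decide every individual pair. By (1.3), a kernel in a divergent pair must have very heavy tails.

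The sufficiency of entropy conditions such as that in (c) is classical. It rests on a lemma of Stein and Weiss [11]; see also Calderón [3] and R. Fefferman [6]. Our proof that (1.3) suffices combines their truncation with the strong maximal theorem. For kernels of the form $\Omega(y/|y|)$ on the unit ball, Hudson [8] dispensed with entropy for a regular class of monotone $\Omega$ in the plane, and Christ and Rubio de Francia [4] did so for $\Omega\in L\log L$.

The closest negative result is the recent counterexample [1] to Stein's question whether $\Omega\in L^1$ is enough. It concerns kernels which decrease along rays. These form a much larger class than unimodal product kernels, so its statement does not imply ours. Binary digits are used there too; we have not compared the constructions in detail. The device in Lemma 4.2, exhausting a set by nearly disjoint pieces which share the same mass, goes back to Bohr's construction in the theory of strong differentiation (see [7], [10]).

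Sections 2 and 3 contain the positive results, including joint asymptotic normality. Divergent pairs are constructed in Section 4, and the criteria are deduced in Section 5.

## 2. Preliminary results

Write $K(y)=\prod_iK_0(y_i)$, and let $u_r$ be the uniform density on $[-r,r]$. For a function $W$ on $\mathbb R^p$ put

$$W_h(y)=(h_1\cdots h_p)^{-1}W(y_1/h_1,\dots,y_p/h_p),$$

so that $Ef_n=K_{h(n)}*f$. A scalar subscript means that all the $h_i$ equal that scalar. Lebesgue measure is denoted by $|\cdot|$, and $C$ denotes constants which may change from line to line.

**LEMMA 2.1.** *Let the bandwidths be ordered. Let $U^1,U^2,\dots$ be uniform densities on boxes centered at the origin with sides parallel to the axes, and let $c_k\ge0$, $\sum c_k=1$. Put*

$$M_kg=\sup_n\,U^k_{h(n)}*|g|,\qquad \Phi(t)=t\sum_kc_k\min\{\log(k+2),\Lambda(t)\}.$$

*Then, with $C$ depending only on $p$,*

$$\Big|\Big\{\sum_kc_kM_kg>1\Big\}\Big|\le C\int\Phi(|g|).\tag{2.1}$$

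**PROOF.** We may take $g\ge0$. The boxes occurring in $M_k$ are nested, so the Vitali covering argument gives $|\{M_kg>\lambda\}|\le3^p\|g\|_1/\lambda$. Let $[z]_s^t$ equal $z$ if $s<z\le t$, and $0$ otherwise. Integration of the last bound gives

$$\int[M_kg]_s^t\le3^p\big(1+\log(t/s)\big)\|g\|_1.\tag{2.2}$$

Each $M_k$ is dominated by the maximal operator $M$ over all boxes with sides parallel to the axes. The Jessen–Marcinkiewicz–Zygmund theorem, in the form given in [7], states that

$$|\{Mg>\lambda\}|\le C\int\frac g\lambda\Big(1+\log^+\frac g\lambda\Big)^{p-1}.\tag{2.3}$$

Let $g_0=g1\{g\le e\}$ and $g_j=g1\{\exp(2^{j-1})<g\le\exp(2^j)\}$ for $j\ge1$. By the Vitali bound and (2.3), the set

$$B=\bigcup_{k\ge1}\{M_kg>k^2\}\ \cup\ \bigcup_{j\ge0}\{Mg_j>2^{jp}\}$$

has measure at most $C\|g\|_1$. Put $J_k=\lceil\log(k+2)\rceil$ and $G_k=\sum_{j\ge J_k}g_j$. Outside $B$ we have $M_kg\le\frac12+R_k$, where

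$$R_k=\sum_{j<J_k}[M_kg_j]_{2^{-j-3}}^{2^{jp}}+[M_kG_k]_{1/4}^{k^2}.$$

Since $j+1\le C\Lambda(g)$ wherever $g_j\ne0$, (2.2) gives

$$\int R_k\le C\sum_j\min\{j+1,J_k\}\|g_j\|_1\le C\int g\min\{\log(k+2),\Lambda(g)\}.$$

The set in (2.1) is contained in $B\cup\{\sum c_kR_k>\frac12\}$. Markov's inequality and the bound $\Phi(t)\ge t$ complete the proof.

**THEOREM 2.1.** *Suppose that, for some $b_k\ge0$ and $r_k>0$, the unimodal kernel $K_0$ and the density $f$ satisfy*

$$K_0\le\sum_{k\ge1}b_ku_{r_k},\qquad\sum_{k\ge1}b_k\int f\min\{\log(k+2),\Lambda(f)\}<\infty.\tag{2.4}$$

*Let the bandwidths be ordered and tend to zero. Then, for every Borel function $W$ with $|W|\le CK$,*

$$W_{h(n)}*f(x)\to f(x)\int W\qquad\text{for almost every }x.\tag{2.5}$$

**PROOF.** By (2.4), $\sum b_k<\infty$. Enumerate the $p$-tuples $(k_1,\dots,k_p)$ in order of increasing maximum. The position $k$ of a tuple is then at most $(\max_i k_i)^p$, so that

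$$\min\{\log(k+2),\Lambda\}\le p\sum_i\min\{\log(k_i+2),\Lambda\}.$$

Multiplying the majorants in (2.4) gives $K\le C\sum c_kU^k$, where $\sum c_k=1$ and $c_k$ is proportional to $b_{k_1}\cdots b_{k_p}$. The corresponding function $\Phi$ satisfies $\int\Phi(f)<\infty$.

For continuous $g$ of compact support, (2.5) holds everywhere by dominated convergence. Hence

$$\limsup_n\Big|W_{h(n)}*f-f\int W\Big|\le C\Big(\sum_kc_kM_k(f-g)+|f-g|\Big).$$

By Lemma 2.1 and Markov's inequality, the expression in parentheses exceeds $2\delta$ on a set of measure at most $C\int\Phi(|f-g|/\delta)$.

For fixed $\delta>0$ this integral can be made arbitrarily small. Indeed, $\Phi$ is increasing, $\Phi(2t)\le C\Phi(t)$, and $\Phi(t)\le t\Lambda(t)$. We may therefore first truncate $f$ to a bounded function of compact support, and then approximate the latter in $L^1$ by uniformly bounded continuous functions of compact support. Letting $\delta\to0$ proves (2.5).

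**LEMMA 2.2.** *For a unimodal kernel, (1.3) implies (2.4). If $E\Lambda(|T|)<\infty$, the majorant can be chosen with $\sum b_k\log(k+2)<\infty$.*

**PROOF.** Take $r_k=2^{k-1}$, $b_1=2K_0(0)$, and $b_k=2^kK_0(2^{k-2})$ for $k\ge2$. By monotonicity, $K_0\le\sum b_ku_{r_k}$ and

$$b_k\le8P(2^{k-3}<T\le2^{k-2}),\qquad k\ge2.$$

On the event displayed, $\log(k+2)\le C\Lambda(T)$. Both assertions follow by summation.

## 3. Asymptotic properties of $f_n(x)$ at almost every point

**THEOREM 3.1.** (*Consistency and joint asymptotic normality*). *Let $K_0$ be a unimodal kernel, and suppose that (1.3), or more generally (2.4), holds. Let the bandwidths be ordered and satisfy (1.2). Then there is a null set $N$ such that $E[f_n(x)-f(x)]^2\to0$ for $x\notin N$. Moreover, for distinct points $x^1,\dots,x^q$ outside $N$, the variables*

$$(nv_n)^{1/2}\big(f_n(x^i)-Ef_n(x^i)\big),\qquad i=1,\dots,q,$$

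*converge jointly in law to independent centered normal variables with variances $f(x^i)\big(\int K_0^2\big)^p$.*

**PROOF.** Let $N$ be the set where (2.5) fails for $W=K$ or for $W=K^2$, and let $x,x'\notin N$. Then $Ef_n(x)\to f(x)$. With division understood coordinatewise,

$$nv_n\operatorname{Cov}(f_n(x),f_n(x'))=\frac1{v_n}\int K\Big(\frac{x-y}{h(n)}\Big)K\Big(\frac{x'-y}{h(n)}\Big)f(y)\,dy-v_nEf_n(x)Ef_n(x').$$

The last term tends to zero. For $x=x'$ the first term tends to $f(x)\int K^2$, which proves consistency.

For $x\ne x'$ put $\delta=\frac12\max_i|x_i-x_i'|$. For every $y$, one of $x-y$ and $x'-y$ has a coordinate of modulus at least $\delta$. The first term is therefore at most

$$K_0(0)^{p-1}K_0\big(\delta/\max_ih_i(n)\big)\,\big(Ef_n(x)+Ef_n(x')\big),$$

which tends to zero. Finally, the normalized vector is a sum of $n$ independent centered vectors bounded by $C(nv_n)^{-1/2}$, so Lindeberg's theorem applies.

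## 4. Construction of divergent pairs

Give $[0,1)^2$ the uniform probability, and let $\xi_i$ and $\eta_j$ be the binary digits of the two coordinates. For integers $m,l\ge0$ write

$$g[m,l]=E(g\mid\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_l).$$

This is the average of $g$ over the dyadic rectangle with sides $2^{-m}$ and $2^{-l}$ which contains the given point.

The *coin* at the site $(i,j)$ is $\xi_i+\eta_j$ modulo 2. It is *visible at* $(m,l)$ if $i\le m$ and $j\le l$. A *pattern of length* $\ell$ is a set of sites in $\{1,\dots,\ell\}^2$, no two of which share a first or a second coordinate.

The coins of a pattern are independent and fair. Each invisible coin involves an unobserved digit which is used by no other coin. Consequently, if $g$ is a function of the coins of a pattern, then $g[m,l]$ is obtained by holding the visible coins fixed and integrating out the others.

A *payoff of length* $\ell$ is a nonnegative function $g$ of the coins of such a pattern, with $Eg=1$. A *scheme of length* $\ell$ consists of a payoff of length $\ell$ and a nonempty set $O\subset\{0,\dots,\ell\}$ of *offsets*. Its *score* is

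$$Z=\max_{0\le m\le\ell}\ \frac1{\#O}\sum_{o\in O}g[m,m+o].\tag{4.1}$$

The score is itself a function of the coins of the pattern.

We now describe a way of combining schemes. Let $(g_j,O_j)$, $j=1,\dots,J$, be schemes of lengths $\ell_j$. Let $\nu_j\ge0$ and $w\ge1$ be integers with $\nu_j+\ell_j\le w$, and put

$$s_j=(j-1)w,\qquad t_j=s_j+3w(J-j),\qquad O_j^*=O_j+3w(J-j).$$

The $j$-th *trial* consists of the *trigger coins* at $(s_j+i,t_j+i)$, $1\le i\le\nu_j$, together with the pattern of $g_j$ translated by $(s_j+\nu_j,t_j+\nu_j)$. The trial *fires* if all its trigger coins are zero, which has probability $2^{-\nu_j}$. The payoff and score of the trial are those of the scheme, evaluated on the translated coins. The $J$ trials together form a *round*.

**LEMMA 4.1.** *A round is a pattern of length $(3J-2)w$. Let $m=s_j+\nu_j+m'$, where $0\le m'\le\ell_j$.*

*(i) Let $o=o'+3w(J-j)$ with $o'\in O_j$. The coins visible at $(m,m+o)$ are exactly the trigger coins of trial $j$ and the translates of those coins of $g_j$ which are visible at $(m',m'+o')$.*

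*(ii) If $o\in O^*_{j'}$ with $j'>j$, then no coin of the round is visible at $(m,m+o)$.*

**PROOF.** Trial $j$ lies in $(s_j,s_j+w]\times(t_j,t_j+w]$, and $s_{j+1}=s_j+w$, $t_{j-1}=t_j+2w$. This gives the first assertion. Since $m\le s_j+w$, the trials after the $j$-th are invisible in both cases.

In (i), $m+o=t_j+\nu_j+m'+o'\le t_j+2w$. Thus the earlier trials are invisible, and the visible part of trial $j$ is as stated. In (ii), $m+o\le s_j+2w+3w(J-j-1)<t_j$, so trials $1,\dots,j$ are invisible.

The next lemma is the main step. Two halves of the offsets each watch their own trial. In the first round in which a trial fires, a large payment is made if both fire. A half which sees its own trial fire nearly doubles its conditional expectation, and so carries almost the whole of the previous average by itself. At least half of the time the other half has seen nothing of that round, and its contribution is a net gain.

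**LEMMA 4.2.** *For every integer $d\ge2$ there is a scheme with $2^d$ offsets such that*

$$P(Z\ge d/8)\ge\tfrac14,\qquad\ell\le(3d)^{2d},\qquad\max g\le(4d)^{2^d}.\tag{4.2}$$

**PROOF.** Fix $\nu=\lceil\log_2d\rceil$, $\varepsilon=2^{-\nu}$ and $R=d^2$. Thus $1/(2d)<\varepsilon\le1/d$. Put $\theta=1-\varepsilon/2$. We construct schemes $(g^{(k)},O^{(k)})$ with $2^k$ offsets, lengths $\ell_k$ and scores $Z_k$, starting from $g^{(0)}=1$, $O^{(0)}=\{0\}$, $\ell_0=0$.

Given the $k$-th scheme, put $w=\nu+\ell_k$. Form a round from two copies of it, with $\nu_1=\nu_2=\nu$. For $r=0,\dots,R-1$, let round $r$ be the translate of this round by $(4wr,4wr)$. These rounds form a pattern of length $\ell_{k+1}=4wR$. Put

$$O^{(k+1)}=(O^{(k)}+3w)\cup O^{(k)},$$

which is a disjoint union.

Let $A_{rj}$ be the event that trial $j$ of round $r$ fires, and let $g_{rj}$ and $Z_{rj}$ be the payoff and score of that trial. Let $N_r$ be the event that no trial fires in rounds $0,\dots,r-1$. Define

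$$g^{(k+1)}=\frac{2-\varepsilon}{\varepsilon}\sum_{r=0}^{R-1}1_{N_r}1_{A_{r1}}1_{A_{r2}}\,g_{r1}g_{r2}+1_{N_R}.\tag{4.3}$$

Since $(2-\varepsilon)\varepsilon+(1-\varepsilon)^2=1$, backward induction on $r$ gives

$$E\big(g^{(k+1)}\mid\text{coins of rounds }0,\dots,r-1\big)=1\quad\text{on }N_r.\tag{4.4}$$

In particular $Eg^{(k+1)}=1$, so we have a scheme.

Fix $r$ and $j\in\{1,2\}$, and let $m=4wr+s_j+\nu+m'$ with $0\le m'\le\ell_k$. For every offset $o$, all earlier rounds are visible at $(m,m+o)$ and all later rounds are invisible. Lemma 4.1 describes what is visible of round $r$.

On $N_r\cap A_{rj}$ only the $r$-th term of the sum in (4.3) can be nonzero. For $o\in O_j^*$ the other trial of that round is invisible, and integrating it out contributes the factor $\varepsilon$. Hence, on this event,

$$g^{(k+1)}[m,m+o]=(2-\varepsilon)\,g^{(k)}[m',m'+o'],\tag{4.5}$$

where $o'\in O^{(k)}$ corresponds to $o$, and the right side is evaluated on the translated coins of trial $(r,j)$. If $j=1$, Lemma 4.1(ii) and (4.4) also give $g^{(k+1)}[m,m+o]=1$ for every $o\in O_2^*$. Averaging over the offsets and maximizing over $m'$, we obtain

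$$Z_{k+1}\ge\theta Z_{r1}+\tfrac12\ \text{ on }N_r\cap A_{r1},\qquad Z_{k+1}\ge\theta Z_{r2}\ \text{ on }N_r\cap A_{r2}.\tag{4.6}$$

We have $P(N_R)=(1-\varepsilon)^{2R}\le e^{-d}$. Outside $N_R$, let $r$ be the first round in which a trial fires. If $A_{r1}$ occurs, put $I=1$ and $Z^*=Z_{r1}$. Otherwise put $I=0$ and $Z^*=Z_{r2}$. By (4.6), $Z_{k+1}\ge\theta Z^*+I/2$.

The scores $Z_{rj}$ are independent of the $2R\nu$ trigger coins introduced at this step. Thus, conditionally on the complement of $N_R$, the variable $Z^*$ has the law of $Z_k$ and is independent of $I$, and $I=1$ with probability $1/(2-\varepsilon)\ge\frac12$.

Let $S_k$ be binomial with parameters $k$ and $\frac12$. We claim that

$$P(Z_k\ge\theta^kt/2)\ge(1-e^{-d})^kP(S_k\ge t)\qquad\text{for all real }t.\tag{4.7}$$

This is clear for $k=0$. If $Z^*\ge\theta^k(t-I)/2$, then $Z_{k+1}\ge\theta^{k+1}t/2$. Hence (4.7) for $k$ gives

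$$P(Z_{k+1}\ge\theta^{k+1}t/2)\ge(1-e^{-d})^{k+1}\Big(\tfrac12P(S_k\ge t-1)+\tfrac12P(S_k\ge t)\Big),$$

which is (4.7) for $k+1$.

Take $k=d$ and $t=d/2$. The three quantities $\theta^d\ge1-d\varepsilon/2$, $(1-e^{-d})^d\ge1-de^{-d}$ and $P(S_d\ge d/2)$ are each at least $\frac12$. This proves the first bound in (4.2).

Next, $\nu+\ell_{k+1}\le5d^2(\nu+\ell_k)$, so $\ell_d\le d(5d^2)^d\le(3d)^{2d}$. Finally, the terms of (4.3) have disjoint supports, so $4d\max g^{(k+1)}\le(4d\max g^{(k)})^2$. This gives the last bound.

Unequal weights are handled by one further round.

**LEMMA 4.3.** *Let $a_1\ge a_2\ge\dots>0$, and let $D$ be a finite nonempty set of integers $d\ge2$. Put*

$$\mu_d=2^da_{2^{d+1}},\qquad H=\sum_{d\in D}d\mu_d,\qquad I=\bigcup_{d\in D}\{k:2^d\le k<2^{d+1}\}.$$

*There are a payoff $g$ of some length $\ell$ and integers $o_k\in[0,\ell]$, $k\in I$, such that*

$$P\Big(\max_{0\le m\le\ell}\sum_{k\in I}a_k\,g[m,m+o_k]\ge H/8\Big)\ge\tfrac19.$$

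**PROOF.** Form a round from the schemes of Lemma 4.2, one for each $d\in D$. Choose the numbers of trigger coins so that the firing event $A_d$ has probability $\pi_d$ with

$$d\mu_d/(2H)<\pi_d\le d\mu_d/H.$$

Let $g_d$ and $Z_d$ now denote the payoff and score of this trial, and put $g=\prod_{d\in D}\pi_d^{-1}1_{A_d}g_d$. By independence $Eg=1$. Let the $o_k$, $2^d\le k<2^{d+1}$, be the $2^d$ shifted offsets of the trial.

By Lemma 4.1(i), on $A_d$ the maximum in question is at least $\mu_dZ_d/\pi_d\ge HZ_d/d$. The events $A_d\cap\{Z_d\ge d/8\}$ are independent, and their probabilities have sum at least $\sum\pi_d/4>1/8$. Their union therefore has probability at least $1-e^{-1/8}>1/9$.

We now pass from payoffs to densities. For a unimodal kernel $L$, the scale mixture

$$K_0(t)=\sum_k\frac{a_k}{r_k}L\Big(\frac t{r_k}\Big),\qquad a_k>0,\quad\sum_ka_k=1,\quad r_k\ge1,\tag{4.8}$$

is again a unimodal kernel. If $L$ is normal, $K_0$ is positive and infinitely differentiable.

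**LEMMA 4.4.** *Let $p\ge2$, let $L$ and $a_k$ be as in (4.8), and let $I_1,I_2,\dots$ be disjoint finite sets of indices. Suppose that for each $i$ there are a payoff $g_i$ of length $\ell_i$ and integers $o_k\in[0,\ell_i]$, $k\in I_i$, with*

$$P\Big(\max_{0\le m\le\ell_i}\sum_{k\in I_i}a_k\,g_i[m,m+o_k]\ge H_i\Big)\ge\tfrac19.\tag{4.9}$$

*Let $0<\delta_i\le1$, $\sum\delta_i<\infty$ and $\delta_iH_i\to\infty$. Define $K_0$ by (4.8), with $r_k=2^{\ell_i-o_k}$ for $k\in I_i$ and $r_k=1$ for all other $k$. Then there is a density $f$ such that $(K_0,f)$ is divergent. Moreover, $\int f\psi(f)<\infty$ for every nondecreasing $\psi\ge0$ with $\sum\delta_i\psi(\max g_i)<\infty$.*

**PROOF.** Put $q_1=0$ and $q_{i+1}=q_i+2\ell_i$, and let

$$\tau_i(x)=(2^{q_i+\ell_i}x_1,\,2^{q_i}x_2)\pmod 1,\qquad G_i=g_i\circ\tau_i.$$

The function $F=\max\{1,\sup_i\delta_iG_i\}$ has period one in each coordinate, and its mean is at most $1+\sum\delta_i$. Define

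$$f(x)=c_0F(x)\exp\Big(-\sum_j|x_j|\Big),$$

where $c_0$ makes $f$ a density. Since $F\ge1$, we have $c_0\le1$ and $f\le F$. Almost everywhere $\delta_iG_i\to0$, so the supremum is attained and

$$F\psi(F)\le\psi(1)+\sum_i\delta_i\psi(\max g_i)G_i.$$

This proves the assertion about $\psi$.

Let $E_i$ be the inverse image under $\tau_i$ of the event in (4.9). The $E_i$ depend on disjoint sets of binary digits. They are therefore independent on each unit lattice cube, and by the Borel–Cantelli lemma almost every $x$ belongs to infinitely many of them. Fix such an $x$.

If $x\in E_i$, take an $m$ attaining the maximum in (4.9) at $\tau_i(x)$, and put $s=2^{-q_i-\ell_i-m}$. For $k\in I_i$ we have $sr_k=2^{-q_i-m-o_k}\le1$. The average of $G_i$ over the dyadic rectangle with sides $s$ and $sr_k$ containing $(x_1,x_2)$ is $g_i[m,m+o_k](\tau_i(x))$. The rectangle centered at $(x_1,x_2)$ with half-sides $s$ and $sr_k$ contains the dyadic one and has four times its area.

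There are $\kappa,\rho>0$ with $L\ge\kappa u_\rho$. Thus $K_0\ge\kappa\sum a_ku_{\rho r_k}$, and also $K_0\ge(\kappa a_1/r_1)u_\rho$. Use the first bound in the second coordinate and the second bound in the others. With $c>0$ independent of $s$, this gives

$$K_{s/\rho}(y)\ge c\sum_ka_k\,u_{sr_k}(y_2)\prod_{j\ne2}u_s(y_j).$$

Keeping only the terms $k\in I_i$, we find

$$K_{s/\rho}*f(x)\ge\tfrac14\,c\,c_0\exp\Big(-p-\sum_j|x_j|\Big)\delta_iH_i.$$

Hence $\sup_{t>0}K_t*f(x)=\infty$. Since $K_t*f\le t^{-p}K_0(0)^p$, the supremum over $0<t\le t_0$ is infinite for every $t_0>0$.

Now let $h(n)$ be a common bandwidth satisfying (1.2), with $h(n+1)\ge\lambda h(n)$ for some $\lambda>0$. Given $t\le h(1)$, let $n$ be the last index with $h(n)\ge t$. Then $h(n)<t/\lambda$, and unimodality gives $K_{h(n)}\ge\lambda^pK_t$. Therefore $Ef_n(x)\to\infty$ along a subsequence. Since

$$\operatorname{Var}f_n(x)\le\frac{K_0(0)^p}{nv_n}\,Ef_n(x),$$

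Chebyshev's inequality shows that $f_n(x)/Ef_n(x)\to1$ in probability along this subsequence. The pair is divergent.

## 5. Necessary and sufficient conditions

Throughout this section $p\ge2$. We fix a unimodal kernel $L$ with $\int L(t)\Lambda(|t|)\,dt<\infty$, for example the normal density.

**THEOREM 5.1.** (*Joint condition on the density and the kernel*). *Let $\alpha,\beta\ge0$, and consider the pairs with unimodal $K_0$ for which*

$$\int f\Lambda(f)^\alpha<\infty,\qquad\int K_0(t)\Lambda(|t|)^\beta dt<\infty.\tag{5.1}$$

*If $\alpha+\beta\ge1$, every such pair is consistent. If $\alpha+\beta<1$, there is a divergent pair among them, with $K_0$ of the form (4.8).*

**PROOF.** If $\alpha+\beta\ge1$, then $\min(s,t)\le s^\alpha t^\beta$ for $s,t\ge1$. Thus (1.3) holds, and Theorem 3.1 applies.

Let $\alpha+\beta<1$. Choose integers $d_i\ge2$ with $4^{-i}d_i^{1-\alpha-\beta}(\log d_i)^{-\beta}\to\infty$, and put

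$$\delta_i=2^{-i}d_i^{-\alpha},\qquad\gamma_i=2^{-i-1}(d_i\log d_i)^{-\beta}.$$

Let $I_i$ carry $2^{d_i}$ equal weights with sum $\gamma_i$, and give the remaining weight to one further index. By Lemma 4.2, (4.9) holds with $H_i=\gamma_id_i/8$, and $\delta_iH_i\to\infty$. Lemma 4.4 supplies a divergent pair.

By (4.2), $\Lambda(\max g_i)\le Cd_i$. Hence $\sum\delta_i\Lambda(\max g_i)^\alpha<\infty$, which gives the first condition in (5.1). Again by (4.2), $\Lambda(r_k)\le\Lambda(2^{\ell_i})\le Cd_i\log d_i$ for $k\in I_i$. Since $\Lambda(st)\le\Lambda(s)+\Lambda(t)$,

$$\int K_0(t)\Lambda(|t|)^\beta dt\le C+C\sum_i\gamma_i(d_i\log d_i)^\beta<\infty.$$

**THEOREM 5.2.** (*Condition on the density alone*). *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. If*

$$\liminf_{t\to\infty}\frac{\psi(t)}{\log\log t}>0,\tag{5.2}$$

*then every pair with unimodal $K_0$ and $\int f\psi(f)<\infty$ is consistent. Otherwise there is a divergent pair with $\int f\psi(f)<\infty$ and $K_0$ of the form (4.8).*

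**PROOF.** Under (5.2) we have $\int f\Lambda(f)<\infty$, so (1.3) holds.

Suppose that (5.2) fails. For large $t$ let $d(t)$ be the largest integer $d$ with $(4d)^{2^d}\le t$. Then $\Lambda(t)\le Cd(t)$. We can therefore choose $t_i$ such that $d_i=d(t_i)$ satisfies $1+\psi(t_i)\le8^{-i}d_i$.

Let $I_i$ carry $2^{d_i}$ equal weights with sum $2^{-i}$, and put $\delta_i=4^i/d_i$. By Lemma 4.2, (4.9) holds with $H_i=2^{-i}d_i/8$ and $\max g_i\le t_i$. Now $\delta_iH_i=2^i/8$ and $\delta_i(1+\psi(t_i))\le2^{-i}$, so Lemma 4.4 applies.

**THEOREM 5.3.** (*Condition on the mixing weights*). *Let $a_k>0$ and $\sum a_k=1$. If*

$$\sum_ka_k\log\frac1{a_k}<\infty,\tag{5.3}$$

*then the kernel (4.8) forms a consistent pair with every density, whatever the scales $r_k\ge1$. Otherwise there are scales $r_k\ge1$ and a density for which the pair is divergent.*

**PROOF.** Arrange the weights in nonincreasing order. From $a_k\le1/k$ and $\log z\le z$ we get

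$$a_k\log k\le a_k\log(1/a_k)\le2a_k\log k+k^{-2}.$$

Thus (5.3) is equivalent to $\sum a_k\log k<\infty$.

Assume (5.3). Lemma 2.2, applied to $L$, gives $L\le\sum b_ju_{2^{j-1}}$ with $\sum b_j\log(j+2)<\infty$. Hence $K_0\le\sum_{k,j}a_kb_ju_{2^{j-1}r_k}$. Enumerate the pairs so that $(k,j)$ has position at most $\max(k,j)^2$. Then (2.4) holds for every $f$, and Theorem 3.1 applies.

If (5.3) fails, put $\mu_d=2^da_{2^{d+1}}$. Since

$$\sum_{2^{d+1}\le k<2^{d+2}}a_k\log k\le2(d+2)\mu_d,$$

the series $\sum d\mu_d$ diverges. Choose disjoint finite sets $D_i\subset\{2,3,\dots\}$ with $\sum_{d\in D_i}d\mu_d\ge8\cdot4^i$. Lemma 4.3 gives (4.9) with $H_i=4^i$, and Lemma 4.4 applies with $\delta_i=2^{-i}$.

*Remark 5.1.* With $\alpha=0$, Theorem 5.1 shows that the first power of $\log\log|t|$ is the least whose integrability against a unimodal kernel guarantees consistency for all densities. We have not determined whether this moment can be reduced by a factor such as $\log\log\log|t|$. The bound for $\ell$ in (4.2) leaves that much room. Theorems 5.2 and 5.3 have no such gap.

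## REFERENCES

[1] "An answer to Stein's open problem on weak (1,1) bounds for rough maximal operators," preprint, arXiv:2612.23352 (2026).

[2] T. Cacoullos, "Estimation of a multivariate density," *Ann. Inst. Statist. Math.*, 18 (1966), 179–189.

[3] C. P. Calderón, "Differentiation through starlike sets in $R^m$," *Studia Math.*, 48 (1973), 1–13.

[4] M. Christ and J. L. Rubio de Francia, "Weak type (1,1) bounds for rough operators, II," *Invent. Math.*, 93 (1988), 225–237.

[5] L. P. Devroye and T. J. Wagner, "The $L_1$ convergence of kernel density estimates," *Ann. Statist.*, 7 (1979), 1136–1139.

[6] R. Fefferman, "A theory of entropy in Fourier analysis," *Adv. in Math.*, 30 (1978), 171–201.

[7] M. de Guzmán, *Differentiation of Integrals in $R^n$*, Lecture Notes in Math. 481, Springer, 1975.

[8] S. M. Hudson, "A covering lemma for maximal operators with unbounded kernels," *Michigan Math. J.*, 34 (1987), 147–151.

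[9] H. Martikainen, "The Zygmund conjecture and the geometry of multiparameter maximal operators," preprint, arXiv:2609.23895 (2026).

[10] S. Saks, "On the strong derivatives of functions of intervals," *Fund. Math.*, 25 (1935), 235–252.

[11] E. M. Stein and N. J. Weiss, "On the convergence of Poisson integrals," *Trans. Amer. Math. Soc.*, 140 (1969), 35–54.
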